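\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\smin}{\sigma_{\min}}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Universal optimality of the inexact Newton method with a priori residual tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many function values and Jacobian-vector products are needed to
solve a nonlinear equation near a regular zero, when the Jacobian at the zero
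lies in a given class of matrices. For every class closed under direct sums and
orthogonal similarity, the answer is an explicit integral over the
pseudospectra of the class, up to absolute constants and a fixed power of the
initial radius. The lower bound holds for randomized and parallel methods. It
is attained, on all classes simultaneously, by the Newton--GMRES method with
relative residual tolerance $\norm{F(x_k)}$.

We also prove that a monotone a priori tolerance has this property if and only
if it lies between two positive powers of the residual. This gives an exact
meaning to over-solving and under-solving.
\end{abstract}

\section*{Introduction}

Large systems of nonlinear equations
\[
F(x)=0
\]
are often solved without forming the Jacobian. The inexact Newton method
\cite{DES} sets
\[
x_{k+1}=x_k+S_k,\qquad \norm{F(x_k)+F'(x_k)S_k}\leq\theta_k\norm{F(x_k)},
\]
and the step $S_k$ is produced by a Krylov solver such as GMRES
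\cite{BrownSaad,SaadSchultz}. The cost of the method is then measured by the
total number of values $F(x)$ and products $F'(x)v$. A tolerance $\theta_k$ that
is too small spends products on a linear model which is no longer accurate. One
that is too large discards the Krylov space before it has paid off.

Ferreira and Svaiter \cite{FS} pointed out the need for a tolerance, prescribed
in advance, that avoids both kinds of waste. They proved that an explicit fixed
tolerance guarantees convergence under the hypotheses of Kantorovich's theorem.
Earlier, Dembo, Eisenstat and Steihaug \cite{DES} had related the tolerances to
the order of convergence, and Eisenstat and Walker \cite{EW} had proposed
adaptive rules which are now widely used. The theorems in these works concern
the outer iteration. They leave two questions open. Is there one tolerance rule
that keeps the \emph{total} cost near its minimum, whatever the spectral
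structure of the problem? And can a different method, for instance one that
never discards information, be substantially cheaper?

We answer both questions in the local regime and in unrestricted dimension.
Suppose that the Jacobian at the zero is known to lie in a class $\cA$, and let
$e^{-g(t)}$ be the asymptotic convergence factor of the $t$-pseudospectrum of
$\cA$. We show that the cost of reducing the error from $r$ to $\eps$ is
governed by
\[
\int_\eps^r\frac{dt}{t\,g(t)}.
\]
In words, when the error is $t$, the best possible rate is that of a linear
system whose spectrum fills the $t$-pseudospectrum. The Newton--GMRES method with
$\theta_k=\norm{F(x_k)}$ achieves this cost without knowing $\cA$. Apart from an
initial transient, no method that uses values and products improves on it by more
than an absolute factor, even if it is designed for $\cA$. This applies to
quasi-Newton methods, Anderson acceleration, nonlinear conjugate gradients, and
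block or recycled Krylov solvers. No normality is assumed. A fixed tolerance, in
contrast, can be exponentially more expensive than the optimum.

For \emph{linear} systems, the near optimality of Krylov methods on orthogonally
invariant classes is classical \cite{Chou,Nem,NY,TW}; see \cite{DEM} for recent
lower bounds. The linear bounds carry over to nonlinear problems, and for several
spectral sets they are matched by local linear rates \cite{Azizian,Goujaud}.
There are also lower bounds of order $\log\log(1/\eps)$ \cite{ASS,NY}, and the
recent bounds of \cite{JangRyu,YG} for oracles that return whole derivatives.
These results do not describe how the cost of the linear algebra interacts with
the nonlinearity. For example, if the minimal polynomial of the Jacobian at the
zero has degree $d$, linear problems cost at most $d+1$ evaluations. We prove
that nonlinear ones cost a multiple of the \emph{product} $d\log\log(1/\eps)$.
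To our knowledge, matching bounds for nonlinear equations with a general class of
Jacobians have not been available.

Several of our tools are borrowed. Pseudospectral estimates for GMRES are due to
Trefethen, see \cite{DTT,TE}, and were applied to perturbed matrices in
\cite{SEM}. The replacement of eigenvalues by small clusters in a larger space
recalls Greenbaum's analysis of rounding errors \cite{Greenbaum}. Moving a zero by
ever smaller perturbations is a standard adversary argument \cite{BWW,NY}, and the
use of a random rotation to confine an adaptive method to a block Krylov space
follows \cite{Chewi}. We add two ingredients. The first is a non-asymptotic form
of the pseudospectral estimate, derived from the Ohsawa--Takegoshi theorem. The
second is a map that hides a new hard linear system at each scale around its zero,
in such a way that the systems must be solved one after another.

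Section~\ref{sec:def} fixes the model of computation and collects three auxiliary
facts. The main theorems are stated in Section~\ref{sec:main}.
Section~\ref{sec:basic} relates pseudospectra to perturbed linear systems. The
cost of the inexact Newton iteration is estimated in Section~\ref{sec:upper}.
Section~\ref{sec:lower} contains the lower bound and the proofs of the main
theorems. Section~\ref{sec:special} treats particular classes, a rule of Eisenstat
and Walker, and the semi-local setting of \cite{FS}.

\section{Basic definitions and auxiliary results}\label{sec:def}

We write $\norm{\cdot}$ for the Euclidean norm and the induced operator norm,
$B(x,r)$ and $B[x,r]$ for open and closed balls, and $\smin$ for the smallest
singular value. The set of complex polynomials $p$ of degree at most $m$ with
$p(0)=1$ is denoted by $\cP_m$, and $dA$ is area measure on $\C$.

\begin{definition}
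A \emph{call} to $F$ submits a point $x$ and a vector $v$, and returns $F(x)$ or
$F'(x)v$, as requested. It returns nothing if $x$ is outside the domain of $F$. A
\emph{matrix-free method with $N$ rounds and width $w$} is a procedure that, in
any dimension, makes $N$ rounds of at most $w$ calls each and then outputs a
point. The calls of a round, and the output, are arbitrary measurable functions
of a random seed and of the answers received in earlier rounds.
\end{definition}

The \emph{Newton--GMRES method} with tolerances $\theta_k\in(0,1)$ and accuracy
$\eps$ starts at $x_0=0$ and stops as soon as $\norm{F(x_k)}\leq\eps$. Otherwise it
applies GMRES, started at zero and without restarts, to $F'(x_k)S=-F(x_k)$. It
takes for $S_k$ the first iterate such that
\begin{equation}\label{eq:test}
\norm{F(x_k)+F'(x_k)S_k}\leq\theta_k\norm{F(x_k)},
\end{equation}
and sets $x_{k+1}=x_k+S_k$. Recall from \cite{SaadSchultz} that $m$ iterations of
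GMRES use $m$ products and leave a residual of norm
\begin{equation}\label{eq:gmres}
\min_{p\in\cP_m}\norm{p(F'(x_k))F(x_k)}.
\end{equation}
Since the data are real, real and complex polynomials give the same minimum.

\begin{proposition}\label{pr:OT}
There is an absolute constant $C_{\rm OT}$ with the following property. For every
continuous subharmonic function $u:\C\to\R$ there is an entire function $p$ with
$p(0)=1$ and
\[
\int_\C\frac{|p(z)|^2e^{-u(z)}}{(1+|z|^2)^2}\,dA(z)\leq C_{\rm OT}\,e^{-u(0)}.
\]
\end{proposition}

\begin{proof}
This is the theorem of Ohsawa and Takegoshi \cite{OT}, for extension from
$\{z=0\}$ to $\C$.
\end{proof}

The next fact is well known in the theory of GMRES for normal matrices \cite{GG}.

\begin{proposition}\label{pr:dual}
Let $\Lambda\subset\C$ be compact and nonempty, and suppose that
$\max_\Lambda|p|\geq\mu\geq0$ for all $p\in\cP_m$. Then there are finitely many
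points $\lambda_i\in\Lambda$ and weights $\nu_i\geq0$ with sum $1$ such that
$\sum_i\nu_i|p(\lambda_i)|^2\geq\mu^2$ for all $p\in\cP_m$.
\end{proposition}

\begin{proof}
The integral $\int|p|^2d\nu$ is convex in $p\in\cP_m$. It is affine and continuous
in $\nu$ on the weakly compact convex set of probability measures on $\Lambda$. By
the minimax theorem, some $\nu$ satisfies $\int|p|^2d\nu\geq\mu^2$ for all
$p\in\cP_m$. By Carath\'eodory's theorem, a finitely supported probability measure
on $\Lambda$ has the same moments $\int z^j\bar z^{\,l}d\nu$, $0\leq j,l\leq m$.
\end{proof}

\begin{proposition}\label{pr:rot}
Let $X$ be a Euclidean space and let $\Phi:X\to X$ be continuously differentiable.
Consider a matrix-free method with $N$ rounds and width $w$, and put $\ell=2wN+1$.
One can define on one probability space a Haar distributed orthogonal map $U$,
independent of the seed, and mutually independent standard Gaussian vectors
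$\Gamma_1,\dots,\Gamma_\ell\in X$, so that the following holds when the method is
applied to
\[
F_U(x):=U^T\Phi(Ux).
\]
For every vector $y$ that is submitted or output, $Uy$ lies in the span of
$\Gamma_1,\dots,\Gamma_\ell$ and of the vectors $\Phi(Ux)$, $\Phi'(Ux)Uv$, where
$(x,v)$ ranges over the calls of earlier rounds.
\end{proposition}

\begin{proof}
Draw the seed first. We then reveal a Haar distributed $U$ on a growing subspace
$V$, starting from $V=\{0\}$. Suppose that, given the past, $U$ is uniformly
distributed among the orthogonal maps with the revealed restriction to $V$. Let
$y\in V^\perp$ be a unit vector determined by the past. By invariance of Haar
measure, $Uy$ is uniform on the unit sphere of $(UV)^\perp$, and given $Uy$ our
supposition holds for $V+\R y$. We may therefore generate $Uy$ as the normalized
projection onto $(UV)^\perp$ of an unused $\Gamma_j$. In the same way we may
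reveal $U^Ty$ for a unit vector $y\in(UV)^\perp$. For this second operation we use
an independent source of randomness.

In each round, first enlarge $V$ by the first operation until it contains all the
submitted vectors. This determines the requested vectors $\Phi(Ux)$ and
$\Phi'(Ux)Uv$. Next enlarge $UV$ by the second operation until it contains these
vectors. This determines the answers. Treat the output as a submitted vector, and
finally complete $U$ according to its conditional law. At most $\ell$ Gaussian
vectors $\Gamma_j$ are used. At all times $UV$ lies in the span of these vectors
and of the vectors $\Phi(Ux)$, $\Phi'(Ux)Uv$ already computed.
\end{proof}

\section{The inexact Newton method with optimal tolerances}\label{sec:main}

Let $\kappa\geq1$. A nonempty set $\cA$ of real square matrices, of arbitrary
sizes, is an \emph{admissible class} with constant $\kappa$ if
\begin{itemize}
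\item[{\bf h1)}] every $J\in\cA$ is non-singular, $\norm{J}\leq1$ and
$\norm{J^{-1}}\leq\kappa$;
\item[{\bf h2)}] $U^TJU\in\cA$ whenever $J\in\cA$ and $U$ is orthogonal;
\item[{\bf h3)}] $J_1\oplus J_2\in\cA$ whenever $J_1,J_2\in\cA$.
\end{itemize}
The usual dimension-free assumptions satisfy {\bf h2} and {\bf h3}. Examples are
symmetry or normality with spectrum in a given set, numerical range in a given
convex set, bounds on the resolvent, and a polynomial identity $q(J)=0$. Moreover,
any single matrix satisfying {\bf h1} \emph{generates} an admissible class,
consisting of the matrices orthogonally similar to direct sums of its copies.

For $0<t<1$, the $t$-pseudospectrum of $\cA$ is
\[
\Sigma_t:=\{z\in\C:\ \smin(zI-J)<t\ \text{ for some }J\in\cA\}.
\]
Put $\norm{p}_t:=\sup_{\Sigma_t}|p|$ and define
\begin{equation}\label{eq:g}
g(t):=\sup_{m\geq1}\ \sup_{p\in\cP_m}\frac1m\log\frac1{\norm{p}_t},
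\qquad
W(r,\eps):=\int_\eps^r\frac{dt}{t\,g(t)},
\end{equation}
with the conventions $1/0=\infty$, and $W(r,\eps)=0$ if $\eps\geq r$. In the
language of potential theory, $g(t)$ is the value at the origin of the Green
function of $\overline{\Sigma_t}$ with pole at infinity; see \cite{DTT}.

Let $\cF(\cA,r)$ be the set of continuously differentiable maps $F$ from an open
subset of $\R^n$ to $\R^n$, with $n$ arbitrary, that have a zero $x_*$ such that
$B(x_*,1/\kappa)$ lies in the domain and
\[
\norm{x_*}\leq r,\qquad F'(x_*)\in\cA,\qquad
\norm{F'(x)-F'(y)}\leq\norm{x-y}\quad\text{on }B(x_*,1/\kappa).
\]
The Lipschitz constant $1$ and the bound $\norm{J}\leq1$ are normalizations,
obtained by scaling $x$ and $F$. If a fixed preconditioner is used, $F$ stands for
the preconditioned map.

The \emph{complexity} $N_*(\cA,r,\eps)$ is the least $N$ for which some matrix-free
method with $N$ rounds, of any finite width, has the following property: for every
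$F\in\cF(\cA,r)$, its output $x$ satisfies $\norm{F(x)}\leq\eps$ with probability
at least $1/2$. It is $\infty$ if there is no such $N$. Our main result reads as
follows.

\begin{theorem}\label{th:main}
There are absolute constants $C_0\geq8$ and $C_1$ such that the following holds.
Let $\cA$ be an admissible class with constant $\kappa$, let
$0<\alpha\leq1\leq\beta$, and let
\[
0<\eps\leq r\leq(C_0\kappa)^{-4/\alpha}.
\]
\begin{enumerate}
\item For every $F\in\cF(\cA,r)$, the Newton--GMRES method with any tolerances
satisfying
\begin{equation}\label{eq:tol}
\norm{F(x_k)}^\beta\leq\theta_k\leq\norm{F(x_k)}^\alpha
\end{equation}
is well defined and stops after at most $C_1(\beta/\alpha)\,W(\sqrt r,\eps)$ calls.
\item The complexity satisfies
\[
\frac1{192}\,W(r^8,\eps)\leq N_*(\cA,r,\eps)\leq C_1W(\sqrt r,\eps).
\]
If all matrices in $\cA$ are symmetric, this remains true when $\cF(\cA,r)$ is
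restricted to gradient maps.
\end{enumerate}
\end{theorem}

A \emph{tolerance rule} is a nondecreasing function $\phi:(0,\infty)\to(0,1)$. Let
$N_\phi(\cA,r,\eps)$ be the supremum over $\cF(\cA,r)$ of the number of calls made
by the Newton--GMRES method with $\theta_k=\phi(\norm{F(x_k)})$. A run that breaks
down or never stops counts as $\infty$. For $\phi(s)=\min\{s,1/2\}$ and
$r\leq(C_0\kappa)^{-4}$, Theorem~\ref{th:main} gives
\begin{align}
N_\phi(\cA,r^{16},\eps)&\leq192\,C_1N_*(\cA,r,\eps),&&\eps\leq r^{16},
\label{eq:comp1}\\
N_\phi(\cA,r,\eps)&\leq192\,C_1N_*(\cA,r,\eps)+C_1W(\sqrt r,r^8),&&\eps\leq r.
\label{eq:comp2}
\end{align}
The last term in \eqref{eq:comp2} does not depend on $\eps$, and it is finite if
$g(\sqrt r)>0$. We take \eqref{eq:comp1} as the model for a definition.

\begin{definition}
A tolerance rule $\phi$ is \emph{universally optimal} if there is $C\geq2$ such
that
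\begin{equation}\label{eq:univ}
N_\phi(\cA,r^C,\eps)\leq C\,N_*(\cA,r,\eps)
\end{equation}
for every $\kappa\geq1$, every admissible class $\cA$ with constant $\kappa$, and
all $0<r\leq(C\kappa)^{-C}$ and $0<\eps\leq r^C$.
\end{definition}

\begin{theorem}\label{th:rules}
A tolerance rule $\phi$ is universally optimal if and only if there are
$\alpha,\beta>0$ such that $s^\beta\leq\phi(s)\leq s^\alpha$ for all sufficiently
small $s>0$.
\end{theorem}

\begin{remark}
The scope of these theorems is as follows. They are local, they assume exact
arithmetic, and they count calls only. We do not prove \eqref{eq:comp2} without its
additive term. The dimension is unrestricted, and {\bf h3} excludes classes
defined by bounds on multiplicities. Products with the transposed Jacobian are
not allowed, which is no restriction for gradient maps. The constants have not
been optimized.
\end{remark}

Until the end of the proof of Theorem~\ref{th:main}, we fix an admissible class
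$\cA$ and numbers $\alpha,\beta,r,\eps$ as in its statement.

\section{Basic results}\label{sec:basic}

This section shows that $e^{-g(t)}$ describes the worst behavior of GMRES on small
perturbations of the matrices in $\cA$.

\begin{proposition}\label{pr:g}
The function $g$ is nonincreasing, $0\leq g(t)\leq\log(1/t)$, and
$\norm{p}_t\geq e^{-mg(t)}$ for all $m\geq0$ and $p\in\cP_m$.
\end{proposition}

\begin{proof}
Only the upper bound on $g$ does not follow at once from \eqref{eq:g}. Let
$\lambda$ be an eigenvalue of a matrix in $\cA$. Then $|\lambda|\leq1$, and
$\Sigma_t$ contains the disc $|z-\lambda|<t$. For $p\in\cP_m$, the maximum
principle applied to $p(z)/(z-\lambda)^m$ outside this disc gives
\[
1=|p(0)|\leq\max\{1,|\lambda|/t\}^m\norm{p}_t\leq t^{-m}\norm{p}_t.\qedhere
\]
\end{proof}

It will be convenient to put $\omega(D):=1/g(e^{-D})$. This function is
nonincreasing, $\omega(D)\geq1/D$, and
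\begin{equation}\label{eq:W}
W(t_1,t_2)=\int_{\log(1/t_1)}^{\log(1/t_2)}\omega(D)\,dD,\qquad0<t_2\leq t_1<1.
\end{equation}

The supremum in \eqref{eq:g} may be approached only in very high degree. The next
lemma reaches the same rate in every degree, at the price of a power of $t$. This
price is affordable because a Newton step at distance $t$ from the zero must gain
a power of $t$ in any case.

\begin{lemma}\label{lm:gmres}
There is an absolute constant $C_2\geq1$ with the following property. If $0<t<1$,
$J\in\cA$, $\norm{A-J}\leq t/3$ and $m\geq1$, then some $p\in\cP_m$ satisfies
\[
\norm{p(A)}\leq C_2\,t^{-2}e^{-mg(t)}.
\]
\end{lemma}

\begin{proof}
Choose $d\geq1$ and $q\in\cP_d$ with $(2m/d)\log(1/\norm{q}_t)\geq2mg(t)-1$, and
put
\[
u(z):=\frac{2m}{d}\,\log\max\left\{1,\frac{|q(z)|}{\norm{q}_t}\right\}.
\]
This function is continuous and subharmonic, it vanishes on $\Sigma_t$, and
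$u(0)\geq2mg(t)-1$. Let $p$ be given by Proposition~\ref{pr:OT}. Since
$u(z)\leq2m\log|z|+O(1)$ at infinity,
\[
\int_{|z|>1}|p(z)|^2|z|^{-2m-4}\,dA(z)<\infty.
\]
Integration in polar coordinates shows that the Taylor coefficients of $p$ of index
greater than $m$ vanish. Thus $p\in\cP_m$. As $\Sigma_t\subset\{|z|<2\}$, we have
$\int_{\Sigma_t}|p|^2dA\leq25\,C_{\rm OT}\,e^{1-2mg(t)}$, and by the
Cauchy--Schwarz inequality
\begin{equation}\label{eq:L1}
\int_{\Sigma_t}|p|\,dA\leq10\sqrt{\pi e\,C_{\rm OT}}\;e^{-mg(t)}.
\end{equation}

The function $s(z):=\smin(zI-J)$ is $1$-Lipschitz. Take the piecewise affine
function of $s(z)$ that equals $1$ for $s\leq5t/8$ and $0$ for $s\geq7t/8$, and
mollify it with radius $t/16$. The result is a smooth real function $\chi$ with
compact support in $\Sigma_t$, equal to $1$ where $s\leq t/2$, and such that
$|\bar\partial\chi|=|\nabla\chi|/2\leq2/t$. The eigenvalues of $A$ lie in
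$\{s\leq t/3\}$, and $\norm{(A-zI)^{-1}}\leq6/t$ where $s(z)\geq t/2$. The
Cauchy--Pompeiu formula for $\chi p$ gives
\[
p(\zeta)=\frac1\pi\int_\C\frac{p(z)\,\bar\partial\chi(z)}{\zeta-z}\,dA(z)
\]
for $\zeta$ in a neighborhood of the spectrum of $A$. By the holomorphic functional
calculus we may substitute $A$ for $\zeta$. Therefore
$\norm{p(A)}\leq12\pi^{-1}t^{-2}\int_{\Sigma_t}|p|\,dA$, and \eqref{eq:L1}
completes the proof.
\end{proof}

The following converse uses {\bf h3} to turn points of the pseudospectrum into
eigenvalues with \emph{orthogonal} eigenvectors.

\begin{lemma}\label{lm:block}
Let $0<t\leq(3\kappa)^{-4}$ and $m\geq0$. There exist $J\in\cA$, a real matrix $E$
with $\norm{E}\leq\sqrt t$, and a real unit vector $b$ such that
\[
\norm{p(J+E)b}\geq e^{-2mg(t)}\qquad\text{for every real }p\in\cP_m.
\]
If all matrices in $\cA$ are symmetric, $E$ can be taken symmetric.
\end{lemma}

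\begin{proof}
We first find a compact set $\Lambda$ with two properties:
\begin{itemize}
\item[i)] $\max_\Lambda|p|\geq e^{-2mg(t)}$ for all $p\in\cP_m$;
\item[ii)] for each $\lambda\in\Lambda$ there are $J_\lambda\in\cA$ and a complex
unit vector $v_\lambda$ with $\norm{(\lambda I-J_\lambda)v_\lambda}\leq\sqrt t$.
\end{itemize}
In general, $\Lambda=\overline{\Sigma_t}$ has both properties, by
Proposition~\ref{pr:g} and because $t<\sqrt t$.

In the symmetric case we need a real set. Let $S$ be the set of all eigenvalues of
matrices in $\cA$, so that $\Sigma_t$ is the union of the open discs of radius $t$
centered on $S$. Let $\Lambda$ be the closure of $S+[-\sqrt t/2,\sqrt t/2]$. Then
ii) holds with $v_\lambda$ a real eigenvector of $J_\lambda$. On $\Sigma_t$ we have
$|1-z^2|\leq1-\kappa^{-2}+3t\leq1-\kappa^{-2}/2$, and hence
\[
g(t)\geq\frac1{4\kappa^2}\geq2\sqrt t.
\]
By Bernstein's inequality on ellipses, a polynomial of degree at most $m$ that is
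bounded by $1$ on $[-1,1]$ is bounded by
$(\eta+\sqrt{1+\eta^2})^m\leq e^{m\eta}$ on the disc $|z|\leq\eta$. Applying this
around each point of $S$, with $\eta=2\sqrt t$, gives
$\norm{p}_t\leq e^{mg(t)}\max_\Lambda|p|$. Now i) follows from
Proposition~\ref{pr:g}.

In either case, let $\lambda_i,\nu_i$ be given by Proposition~\ref{pr:dual}, and
let $J_i,v_i$ be given by ii) for $\lambda=\lambda_i$. Put
\[
E_i:=(\lambda_iI-J_i)v_iv_i^*,\qquad J:=\bigoplus_iJ_i,\qquad
E:=\bigoplus_iE_i,\qquad b:=\bigoplus_i\sqrt{\nu_i}\,v_i.
\]
Then $\norm{E}\leq\sqrt t$, $\norm{b}=1$ and $(J_i+E_i)v_i=\lambda_iv_i$, so that
\[
\norm{p(J+E)b}^2=\sum_i\nu_i|p(\lambda_i)|^2\geq e^{-4mg(t)},\qquad p\in\cP_m.
\]
In the symmetric case these objects are real and $E$ is symmetric. In the general
case, identify $\C^n$ with $\R^{2n}$. Then $J$ becomes $J\oplus J\in\cA$, the
objects $E$ and $b$ become real, and norms and real polynomials in $J+E$ are
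preserved.
\end{proof}

\section{The cost of the inexact Newton iteration}\label{sec:upper}

Fix $F\in\cF(\cA,r)$, and write $J:=F'(x_*)$ and $f_k:=\norm{F(x_k)}$. By {\bf h1}
and the Lipschitz condition, every $x\in B_*:=B[x_*,1/(2\kappa)]$ satisfies
\begin{equation}\label{eq:local}
\norm{F'(x)^{-1}}\leq2\kappa,\qquad
\frac{\norm{x-x_*}}{2\kappa}\leq\norm{F(x)}\leq2\norm{x-x_*}.
\end{equation}
In particular $x_0\in B_*$ and $f_0\leq2r$. We begin with a single iteration.

\begin{lemma}\label{lm:step}
Suppose that $x_k\in B_*$, $0<f_k\leq2r$ and $\theta_k$ satisfies \eqref{eq:tol}.
Put $D_k:=\log(1/f_k)$. Then
\begin{enumerate}
\item $x_{k+1}$ is well defined and lies in $B_*$;
\item $f_{k+1}\leq\theta_kf_k+8\kappa^2f_k^2\leq f_k^{1+\alpha/2}$;
\item computing $S_k$ and $F(x_{k+1})$ takes at most $C_3\beta D_k\,\omega(3D_k/4)$
calls, where $C_3$ is an absolute constant.
\end{enumerate}
\end{lemma}

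\begin{proof}
Since $f_k\leq2(8\kappa)^{-4/\alpha}$, we have
\begin{equation}\label{eq:small}
6\kappa f_k^{1/4}\leq1,\qquad9\kappa^2f_k^{\alpha/2}\leq1,\qquad D_k\geq1.
\end{equation}
The matrix $F'(x_k)$ is non-singular, so GMRES passes the test \eqref{eq:test}
after some finite number $m_k$ of iterations. By \eqref{eq:test} and
\eqref{eq:local}, $\norm{S_k}\leq4\kappa f_k$. Hence
$\norm{x_{k+1}-x_*}\leq6\kappa f_k\leq1/(2\kappa)$, which is item 1. Item 2 follows
from \eqref{eq:small} and
\[
f_{k+1}\leq\theta_kf_k+\tfrac12\norm{S_k}^2\leq\theta_kf_k+8\kappa^2f_k^2
\leq9\kappa^2f_k^{1+\alpha}.
\]

For item 3, put $t:=f_k^{3/4}$, so that $1/g(t)=\omega(3D_k/4)$. We may assume
$g(t)>0$. We have $\norm{F'(x_k)-J}\leq2\kappa f_k\leq t/3$. By \eqref{eq:gmres}
and Lemma~\ref{lm:gmres}, the test is passed as soon as
$C_2t^{-2}e^{-mg(t)}\leq f_k^\beta$. Using also $g(t)\leq D_k$, we obtain
\[
m_k+1\leq2+\frac{\log C_2+(\beta+3/2)D_k}{g(t)}
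\leq\left(\log C_2+\beta+\frac72\right)\frac{D_k}{g(t)}.\qedhere
\]
\end{proof}

By induction, the lemma applies to every iteration, and the residuals $f_k$ never
exceed $2r$. Thus a rule for choosing $\theta_k$ only has to guarantee
\eqref{eq:tol} for residuals in $(0,2r]$.

\begin{proposition}\label{pr:upper}
Under \eqref{eq:tol}, the Newton--GMRES method stops after at most
$(2+7C_3\beta/\alpha)\,W(\sqrt r,\eps)$ calls.
\end{proposition}

\begin{proof}
Put $\eta:=1+\alpha/4\leq5/4$. By Lemma~\ref{lm:step}, $D_{k+1}\geq\eta D_k$, so the
method stops. For each $k$ with $f_k>\eps$, consider the interval
\[
\Delta_k:=\left(\frac{3D_k}{4\eta},\frac{3D_k}{4}\right].
\]
These intervals are disjoint, and $\Delta_k$ has length at least $\alpha D_k/7$.
Since $D_0\geq\log(1/(2r))\geq\frac56\log(1/r)$, they all lie between
$\frac12\log(1/r)$ and $\log(1/\eps)$. As $\omega$ is nonincreasing, \eqref{eq:W}
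yields
\[
\sum_kD_k\,\omega(3D_k/4)\leq\frac7\alpha\sum_k\int_{\Delta_k}\omega(D)\,dD
\leq\frac7\alpha\,W(\sqrt r,\eps).
\]
By item 3 of Lemma~\ref{lm:step}, this accounts for all calls except the one for
$F(x_0)$. Finally, $\omega(D)\geq1/D$ and $\eps\leq r$ give
$2W(\sqrt r,\eps)\geq2\log2>1$.
\end{proof}

\section{Optimality analysis}\label{sec:lower}

Fix integers $w\geq1$ and $N\geq0$ with
\begin{equation}\label{eq:N}
N<W(r^8,\eps)/192.
\end{equation}
In particular $\eps<r^8$. We will construct a map whose rotations defeat every
method with $N$ rounds and width $w$.

We first choose the scales. Let
\[
\rho_0:=\sqrt r,\qquad\rho_{k+1}:=\rho_k^4,\qquad\delta_k:=\log(1/\rho_k).
\]
Then $\rho_2=r^8$, so there is $K\geq1$ with $\rho_{K+2}\leq\eps<\rho_{K+1}$. For
$k=1,\dots,K$, put
\[
m_k:=\left\lfloor\frac{\delta_{k-1}}{4g(\rho_{k+1})}\right\rfloor
\ \text{ if }g(\rho_{k+1})>0,\qquad m_k:=N\ \text{ otherwise},
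\]
and let $T_0:=0$ and $T_k:=T_{k-1}+m_k+1$. We claim that
\begin{equation}\label{eq:T}
N<T_K.
\end{equation}
This is clear if some $g(\rho_{k+1})$ vanishes. Otherwise, since
$\delta_{k+2}-\delta_{k+1}=48\,\delta_{k-1}$ and $\omega$ is nonincreasing,
\[
T_K\geq\frac14\sum_{k=1}^K\delta_{k-1}\,\omega(\delta_{k+1})
\geq\frac1{192}\int_{\delta_2}^{\delta_{K+2}}\omega(D)\,dD
\geq\frac{W(r^8,\eps)}{192}>N.
\]

Next we choose one linear system for each scale. Apply Lemma~\ref{lm:block} with
$t=\rho_{k+1}$ and $m=m_k$, and rescale the vector. We obtain $J_k\in\cA$, $E_k$
and $b_k$ such that, with $A_k:=J_k+E_k$,
\begin{equation}\label{eq:blocks}
\norm{E_k}\leq\rho_k^2,\qquad\norm{b_k}=\rho_{k-1}^3,\qquad
\norm{p(A_k)b_k}\geq\rho_{k-1}^{7/2}\quad\text{for all real }p\in\cP_{m_k}.
\end{equation}
Let $\R^n$ be the orthogonal sum of the $K$ spaces on which these matrices act, let
$P_k$ be the projection onto the $k$th block, and put $J:=J_1\oplus\dots\oplus J_K$.
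Extend $E_k$, $A_k$ and $b_k$ by zero to the other blocks, and define
\[
z_k:=b_1+\dots+b_k,\qquad c_k:=A_kb_k,\qquad H_k:=J+E_k+\dots+E_K,
\]
together with $z_{K+1}:=z_K$, $c_{K+1}:=0$ and $H_{K+1}:=J$.

Our map will act on the space $X:=\R^{n\times M}$ with the Frobenius inner
product, where
\[
M:=4n\ell,\qquad\ell:=2wN+1.
\]
Matrices of order $n$ act on $X$ by left multiplication, that is, as direct sums of
$M$ copies. A vector $y\in\R^n$ is identified with $ye_1^T\in X$, where $e_1$ is the
first coordinate vector of $\R^M$.

Fix once and for all a smooth function $\psi:\R\to[0,1]$ that equals $1$ on
$(-\infty,1/4]$ and $0$ on $[1,\infty)$. For $k=1,\dots,K$ and $x\in X$, write
$y=x-z_k$ and define
\begin{align*}
\chi_k(x)&:=\psi\big(\norm{y}^2/\rho_k^2\big),\\
G_k(x)&:=\chi_k(x)\,(E_ky+c_{k+1})
+\Big(\tfrac12\langle E_ky,y\rangle+\langle c_{k+1},y\rangle\Big)\nabla\chi_k(x).
\end{align*}
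Finally, let
\begin{equation}\label{eq:Phi}
\Phi(x):=H_1x-c_1-\sum_{k=1}^KG_k(x).
\end{equation}
The term $G_k$ is supported in $B[z_k,\rho_k]$. Near the center of this ball it
removes the perturbation $E_k$ and introduces the next right-hand side $c_{k+1}$.
Since $\rho_k^3+\rho_k^4<\rho_k/2$, the balls are nested:
\begin{equation}\label{eq:nested}
B[z_{k+1},\rho_{k+1}]\subset B(z_k,\rho_k/2),\qquad k=1,\dots,K.
\end{equation}

\begin{lemma}\label{lm:member}
If the absolute constant $C_0$ is large enough, then $F_U=U^T\Phi(U\,\cdot)$
belongs to $\cF(\cA,r)$ for every orthogonal $U$, and
\begin{equation}\label{eq:far}
\norm{\Phi(x)}>\eps\qquad\text{whenever }\norm{x-z_K}>\rho_K.
\end{equation}
If $J$ and all the $E_k$ are symmetric, then $F_U$ is a gradient map.
\end{lemma}

\begin{proof}
We have $H_1x-c_1=H_1(x-z_1)$. On $B(z_k,\rho_k/2)$,
\[
G_k(x)=E_k(x-z_k)+c_{k+1}=H_k(x-z_k)-H_{k+1}(x-z_{k+1}).
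\]
By \eqref{eq:nested}, the sum in \eqref{eq:Phi} telescopes near $z_K$, where
therefore $\Phi(x)=J(x-z_K)$. So $z_K$ is a zero of $\Phi$, the Jacobian there is a
direct sum of copies of $J$, and $\norm{z_K}\leq2r^{3/2}\leq r$.

In the following estimates the implied constants depend only on $\psi$. For
$j\leq3$, the $j$th derivative of $\chi_k$ has norm $O(\rho_k^{-j})$. By
\eqref{eq:blocks}, $\norm{E_k}\leq\rho_k^2$ and $\norm{c_{k+1}}\leq2\rho_k^3$. On
the support of $\chi_k$ we also have $\norm{y}\leq\rho_k$. The product rule gives
$\norm{G_k'}=O(\rho_k^2)$ and $\norm{G_k''}=O(\rho_k)$ on $X$. Summing over $k$ and
recalling that $\rho_1=r^2$, we get
\[
\norm{\Phi'(x)-J}=O(r^4),\qquad\norm{\Phi''(x)}=O(r^2),\qquad x\in X.
\]
As $r\leq(C_0\kappa)^{-4}$, for large $C_0$ these quantities are at most
$1/(2\kappa)$ and $1$, respectively. Together with {\bf h2} and {\bf h3}, this shows
that $F_U\in\cF(\cA,r)$. It also gives
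$\norm{\Phi(x)}\geq\norm{x-z_K}/(2\kappa)$ on $X$. Since
$\rho_K/(2\kappa)>\rho_{K+1}>\eps$, we obtain \eqref{eq:far}.

In the symmetric case $H_1x-c_1$ is a gradient, and $G_k$ is the gradient of
$\chi_k(x)\big(\frac12\langle E_ky,y\rangle+\langle c_{k+1},y\rangle\big)$. Hence
$\Phi$ and $F_U$ are gradients.
\end{proof}

The next lemma shows that the $K$ linear systems cannot be worked on
simultaneously.

\begin{lemma}\label{lm:chain}
Let $\xi\in\R^M$ satisfy $\langle e_1,\xi\rangle=1$ and $\norm{\xi}\leq2$. There are
subspaces $Y_0\subset Y_1\subset\dots\subset Y_{T_K-1}$ of $X$ such that
\begin{enumerate}
\item $Y_0=\{x\in X:\ x\xi=0\}$;
\item if $i<T_K-1$ and $x,v\in Y_i$, then $\Phi(x)$ and $\Phi'(x)v$ lie in $Y_{i+1}$;
\item $\norm{x-z_K}>\rho_K$ for all $x\in Y_{T_K-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\pi:X\to\R^n$ by $\pi x:=x\xi$. This map has norm at most $2$, commutes
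with left multiplication by matrices of order $n$, and sends $ye_1^T$ to $y$. Let
\[
\mathcal K_{k,j}:=\operatorname{span}\{A_kb_k,\dots,A_k^jb_k\},\qquad
\mathcal K_{k,0}:=\{0\}.
\]
Each index $0\leq i<T_K$ can be written uniquely as $i=T_{k-1}+j$ with
$1\leq k\leq K$ and $0\leq j\leq m_k$. Put
\[
Y_i:=\{x\in X:\ P_k\pi x\in\mathcal K_{k,j},\ \ P_l\pi x=0\text{ for all }l>k\}.
\]
These subspaces increase with $i$, and item 1 holds.

Let $x\in Y_i$. Then $P_k\pi(z_k-x)=p(A_k)b_k$ for some real
$p\in\cP_j\subset\cP_{m_k}$. By \eqref{eq:blocks},
\begin{equation}\label{eq:out}
\norm{x-z_k}\geq\tfrac12\rho_{k-1}^{7/2}>\rho_{k-1}^4=\rho_k.
\end{equation}
For $k=K$ this is item 3.

To prove item 2, take also $v\in Y_i$. By \eqref{eq:nested} and \eqref{eq:out}, the
terms $G_k,\dots,G_K$ vanish near $x$. Each $\nabla\chi_l(x)$ is $x-z_l$ times a
smooth scalar function. Therefore $\Phi(x)$ and $\Phi'(x)v$ are linear combinations
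of the vectors
\[
x,\quad v,\quad H_1x,\quad H_1v,\quad c_k,\qquad\text{and}\qquad
E_lx,\quad E_lv,\quad E_lz_l,\quad z_l,\quad c_l\qquad(l<k).
\]
The images under $\pi$ of the vectors in the second group have no component in the
blocks $k,\dots,K$. For the first group, note that $P_lH_1=A_lP_l$ for every $l$,
and that $c_k\in\mathcal K_{k,1}$. Hence their images have $k$th block in
$\mathcal K_{k,j+1}$ and no component in later blocks. If $j<m_k$, this says that
all the listed vectors lie in $Y_{i+1}$. If $j=m_k$, membership in
$Y_{i+1}=Y_{T_k}$ only requires that the blocks after the $k$th vanish, so the same
conclusion holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Item 1 is Proposition~\ref{pr:upper}, with $C_1:=2+7C_3$. The upper bound in item 2
follows by taking $\theta_k=\norm{F(x_k)}$, because Newton--GMRES is a matrix-free
method of width one.

For the lower bound, consider a method of width $w$ whose number $N$ of rounds
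satisfies \eqref{eq:N}. Apply Proposition~\ref{pr:rot} to this method and to the
map \eqref{eq:Phi}. Let $Q$ be the orthogonal projection of $\R^M$ onto the span of
the rows of $\Gamma_1,\dots,\Gamma_\ell$. This span has dimension at most $n\ell$
and a rotation invariant law, so the expectation of $\norm{Qe_1}^2$ is at most
$n\ell/M=1/4$. By Markov's inequality, $\norm{Qe_1}^2\leq3/4$ with probability at
least $2/3$. On this event, the vector
\[
\xi:=\frac{e_1-Qe_1}{\norm{e_1-Qe_1}^2}
\]
satisfies the hypotheses of Lemma~\ref{lm:chain}, and every $\Gamma_j$ lies in
$Y_0$.

Number the rounds $0,\dots,N-1$. By Proposition~\ref{pr:rot}, item 2 of
Lemma~\ref{lm:chain}, \eqref{eq:T} and induction, $U$ maps the vectors submitted in
round $i$ into $Y_i$, and it maps the output $x$ into $Y_N\subset Y_{T_K-1}$. Item 3
of that lemma and \eqref{eq:far} give $\norm{F_U(x)}=\norm{\Phi(Ux)}>\eps$.

Thus the method fails with probability at least $2/3$. Since $U$ is independent of
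the seed, there is a fixed $U$ for which it succeeds with probability at most
$1/3$. By Lemma~\ref{lm:member}, the map $F_U$ lies in $\cF(\cA,r)$. In the
symmetric case we choose the $E_k$ symmetric, and $F_U$ is a gradient. This proves
the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rules}]
Suppose first that $s^\beta\leq\phi(s)\leq s^\alpha$ for small $s$. We may assume
$\alpha\leq1\leq\beta$. If $C\geq16$ is large enough in terms of $\phi$, then
Theorem~\ref{th:main} applies to the radii $r$ and $r^C$ in \eqref{eq:univ}, and
\[
N_\phi(\cA,r^C,\eps)\leq C_1\frac\beta\alpha\,W(r^{C/2},\eps)
\leq C_1\frac\beta\alpha\,W(r^8,\eps)
\leq192\,C_1\frac\beta\alpha\,N_*(\cA,r,\eps).
\]
Hence $\phi$ is universally optimal.

Conversely, assume \eqref{eq:univ}. We exclude the two ways in which the power
bounds can fail. In both examples $\kappa=1$.

\emph{Under-solving.} Suppose that no upper bound $\phi(s)\leq s^\alpha$ holds near
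zero. Then for every integer $j\geq1$ there are arbitrarily small $\eps$ with
$\phi(\eps)>\tau:=\eps^{1/j}$. Let $J$ be the rotation of the plane by the angle
$\arcsin\tau$, and let $\cA$ be the class it generates. Put $r^C=\sqrt\eps$ and
$F(x)=J(x-x_*)$, where $\norm{x_*}=\sqrt\eps$. One iteration of GMRES multiplies the
norm of any residual by exactly $\tau$. It therefore passes the test
\eqref{eq:test} as long as $\norm{F(x_k)}>\eps$. Thus
$\norm{F(x_k)}=\tau^k\sqrt\eps$ until the method stops, and
$N_\phi(\cA,r^C,\eps)\geq j/2$.

Let $\lambda,\bar\lambda$ be the eigenvalues of $J$. Since $J$ is normal, the
polynomial $(1-z/\lambda)(1-z/\bar\lambda)$ is bounded by $3t$ on $\Sigma_t$. So
$g(t)\geq\frac14\log(1/t)$ for $t\leq1/9$. For small $\eps$,
Theorem~\ref{th:main} gives $N_*(\cA,r,\eps)\leq4C_1\log(4C)$. This contradicts
\eqref{eq:univ} when $j$ is large.

\emph{Over-solving.} Suppose that no lower bound $\phi(s)\geq s^\beta$ holds near
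zero. Then for every integer $j\geq1$ there are arbitrarily small $s$ with
$\phi(s)<s^j$. Let $\cA$ be the class of identity matrices, for which
$g(t)=\log(1/t)$. Let $Z$ be the shift on $\R^{j+1}$, so that $Ze_i=e_{i+1}$ for
$i\leq j$ and $Ze_{j+1}=0$. Define
\[
x_*:=-s(I+s^2Z)^{-1}e_1,\qquad
F(x):=y+s^2\big(1-\psi(\norm{y}^2/s^2)\big)Zy,\qquad y=x-x_*.
\]
For small $s$ we have $s<\norm{x_*}<2s$, $F'(x_*)=I$ and $\norm{F''}=O(s)$. Hence
$F\in\cF(\cA,2s)$, $F(0)=se_1$ and $F'(0)=I+s^2Z$. Put $r^C=2s$ and
$\eps=s^{j+1}$.

Let $m\leq j/3$ and $p\in\cP_m$, and write $p(1+\zeta)=\sum_{i=0}^ma_i\zeta^i$.
Since $\sum_i(-1)^ia_i=1$, some $|a_i|$ is at least $1/(m+1)$. Therefore
\[
\norm{p(F'(0))e_1}=\Big\|\sum_{i=0}^ma_is^{2i}e_{i+1}\Big\|
\geq\frac{s^{2m}}{m+1}\geq s^{3m}>\phi(s).
\]
So the first Newton step alone takes more than $j/3$ calls. On the other hand, for
small $s$, Theorem~\ref{th:main} gives $N_*(\cA,r,\eps)\leq C_1\log(4C(j+1))$.
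Again \eqref{eq:univ} fails when $j$ is large.
\end{proof}

\begin{remark}
For a fixed tolerance $\theta\in(0,1)$, take $\tau=\theta$ and $\norm{x_*}=r$ in
the first example. The method then needs at least $\log(r/\eps)/\log(1/\theta)$
calls, on a class whose complexity is $O(\log\log(1/\eps))$.
\end{remark}

\section{Special cases}\label{sec:special}

If $g$ has a finite positive limit at zero, Theorem~\ref{th:main} gives the
familiar order $\log(1/\eps)/g(0^+)$ for small $r$, as $\eps\to0$. We first look at
two classes for which $g$ is unbounded. The first one arises when a preconditioner
leaves only a few distinct eigenvalues at the solution.

\begin{corollary}
Let $\cA$ be generated by one matrix $J$, not necessarily normal or
diagonalizable, whose minimal polynomial has degree $d$. For every sufficiently
small $r$, the lower and upper limits of
\[
\frac{N_*(\cA,r,\eps)}{d\,\log\log(1/\eps)}
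\]
as $\eps\to0$ lie in $[1/192,\,C_1]$.
\end{corollary}

\begin{proof}
Let $q$ be the minimal polynomial. The function $q(z)(zI-J)^{-1}$ extends to a
matrix polynomial, which vanishes nowhere because $q$ is minimal. So
$\smin(zI-J)$ is comparable to $|q(z)|$ on $\{|z|\leq2\}$. For small $t$, the set
$\Sigma_t$ therefore lies between two lemniscates $\{|q|<c't\}$ and
$\{|q|<c''t\}$, with $c',c''>0$ independent of $t$.

Let $0<\delta<|q(0)|$ and $p\in\cP_m$. The maximum principle for $p^d/q^m$ on
$\{|q|\geq\delta\}$ shows that the supremum of $|p|$ on $\{|q|<\delta\}$ is at
least $(\delta/|q(0)|)^{m/d}$. Equality holds for $m=d$ and $p=q/q(0)$. Hence
$g(t)=d^{-1}\log(1/t)+O(1)$, and the result follows from Theorem~\ref{th:main}.
\end{proof}

\begin{corollary}
Let $\cA$ consist of the symmetric matrices with eigenvalues among the numbers
$\lambda_j=1-2^{-j}$, $j\geq1$. For every sufficiently small $r$, the complexity
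$N_*(\cA,r,\eps)$ has exact order $\sqrt{\log(1/\eps)}$ as $\eps\to0$. The same is
true for gradient maps.
\end{corollary}

\begin{proof}
Let $t=2^{-D}$ with $D$ large, and let $m=\lceil\sqrt D\,\rceil$. The polynomial
$\prod_{j\leq m}(1-z/\lambda_j)$ is bounded by $4t$ on the discs of radius $t$
around $\lambda_1,\dots,\lambda_m$, and by $4\cdot2^{-m(m-1)/2}$ on the remaining
discs of $\Sigma_t$. So $g(t)$ is at least a constant multiple of $\sqrt D$.

Conversely, the uniform probability measure on the boundaries of the first $m$
discs has logarithmic energy at most $(D/m+m)\log2$. Since $\Sigma_t$ lies in
$\{|z|<2\}$, its Green function satisfies
$g(t)\leq\log(2/\operatorname{cap}\overline{\Sigma_t})=O(\sqrt D)$, where
$\operatorname{cap}$ is logarithmic capacity. Now apply Theorem~\ref{th:main}.
\end{proof}

Condition \eqref{eq:tol} also covers adaptive tolerances. We illustrate this with
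the second choice of Eisenstat and Walker \cite{EW}, with exponent two and without
safeguards.

\begin{corollary}
Let $\cA$ be admissible, $0<\gamma\leq1$, and
$0<\eps\leq r\leq\min\{\gamma/2,(C_0\kappa)^{-16}\}$. On $\cF(\cA,r)$, the
Newton--GMRES method with
\[
\theta_0=\norm{F(x_0)},\qquad
\theta_k=\gamma\left(\frac{\norm{F(x_k)}}{\norm{F(x_{k-1})}}\right)^2,\quad k\geq1,
\]
stops after at most $12\,C_1W(\sqrt r,\eps)$ calls.
\end{corollary}

\begin{proof}
We verify \eqref{eq:tol} with $\alpha=1/4$ and $\beta=3$ by induction. It holds for
$k=0$. If it holds up to $k$, then Lemma~\ref{lm:step} gives
$f_{k+1}\leq f_k^{5/4}+8\kappa^2f_k^2\leq2f_k^{5/4}\leq f_k^{8/7}$. Hence
\[
f_{k+1}^3\leq\gamma f_{k+1}^2\leq\theta_{k+1}\leq(f_{k+1}/f_k)^2
\leq f_{k+1}^{1/4}.\qedhere
\]
\end{proof}

Finally, we return to Kantorovich's hypotheses. Capping the tolerance at the value
found in \cite{FS} preserves semi-local convergence, and it adds to the local cost
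only a term that depends on the Kantorovich parameter. As in \cite{FS}, the
residual is preconditioned by the Jacobian at the starting point.

\begin{theorem}
Let $0<h<1/2$, and put $\lambda:=\sqrt{2h}$ and $\Theta:=(1-\lambda)/(1+\lambda)$.
There are $r_h,C_h>0$, depending only on $h$, with the following property. Let
$F:B(0,1)\subset\R^n\to\R^n$ have a $1$-Lipschitz derivative, with $F'(0)=I$ and
$\norm{F(0)}\leq h$. Let $x_*$ be its zero, and let $W$ be associated with the class
generated by $F'(x_*)/2$. Then, for $0<\eps\leq r_h$, the Newton--GMRES method with
\[
\theta_k=\min\{\Theta,\norm{F(x_k)}\}
\]
is well defined and stops after at most $C_h+2C_1W(\sqrt{r_h},\eps/4)$ calls.
\end{theorem}

\begin{proof}
By \cite[Theorem 6.3]{FS}, $F$ has a unique zero $x_*$ in $B(0,1)$. By the same
theorem, every inexact Newton sequence that starts at $0$ and has relative residuals
at most $\Theta$ is well defined, stays in $B(0,\lambda)$, converges to $x_*$, and
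satisfies $\norm{F(x_k)}\leq((1+\Theta^2)/2)^kh$. On $B[0,\lambda]$ we have
$\norm{F'(x)-I}\leq\lambda$. Hence
$\norm{x_k-x_*}\leq\norm{F(x_k)}/(1-\lambda)$. Also, by \eqref{eq:gmres} with
$p(z)=(1-z)^m$, the relative residual after $m$ iterations of GMRES is at most
$\lambda^m$.

The class $\cA$ generated by $F'(x_*)/2$ is admissible with $\kappa:=2/(1-\lambda)$.
Put $r_h:=(C_0\kappa)^{-8}$, and note that $8r_h\leq\Theta$. Let $k$ be the first
index with $\norm{F(x_k)}\leq(1-\lambda)r_h$. All earlier tolerances are at least
$(1-\lambda)r_h$. So both $k$ and the number of calls needed to reach $x_k$ are
bounded in terms of $h$.

The map $\tilde F(y):=F(x_k+2y)/4$ belongs to $\cF(\cA,r_h)$. If the method has not
yet stopped, it continues as the Newton--GMRES method for $\tilde F$, with accuracy
$\eps/4$ and tolerance rule $\min\{\Theta,4s\}$. For $s\leq2r_h$ this rule lies
between $s$ and $\sqrt s$. The conclusion follows from Theorem~\ref{th:main} with
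$\alpha=1/2$ and $\beta=1$.
\end{proof}

\end{document}
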